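# Global Capacity of Deep Pooling Networks via Channel Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

For fully connected ReLU networks, the norm of the product of the weights controls generalization with no dependence on width and mild dependence on depth. We determine what happens when the network shares weights and pools. To every convex, monotone, positive homogeneous pooling operator $P$ we attach a communication channel, whose inputs are the subgradients of $P$ at the all-ones vector. Let $C(P)$ be its Shannon capacity. At path variation polynomial in the depth $L$, we prove that the width-free sample complexity of margin classification is $\exp(\Theta(C(P)L)+o(L))$, where the constants in $\Theta$ depend only on the window size. It is therefore subexponential in depth if and only if $P$ is differentiable at the all-ones vector. For $\ell_p$ pooling with any finite $p$, we obtain a bound that is polynomial in depth at a fixed normalized margin, whereas layer-wise contraction gives an exponential one. Mixing any positive amount of max pooling into average pooling makes the sample complexity exponential. For networks with pooling, this answers the question of Theisen et al. on removing the path complexity from their bounds: in general it cannot be removed.

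## 1 Introduction

The sample complexity of a linear classifier is governed by the norm of its weights. For a deep ReLU network, a natural replacement for this norm is the *path variation* $\mathscr V=\|\prod_\ell|W_\ell|\|_{1,1}$, also called the $\ell_1$ path norm [17]. Theisen et al. [21], building on the path sampling of Barron and Klusowski [1], gave margin bounds in terms of $\mathscr V$ for positive homogeneous networks, a class in which they include convolutional networks with max or average pooling. Their bounds contain a second factor, the *path complexity* $\zeta$, which measures the effective square-root width. They asked whether it can be removed.

For fully connected networks it can [2, 10, 16]. Pooling is different because its nonlinearity couples several positions of a feature map. Existing bounds pay for this either through quantities that grow with the number of channels [12, 14], or through a fixed factor at every pooling layer [11]. It has not been clear whether these costs are real, or which property of a pooling operator they should depend on.

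We show that the relevant property is information-theoretic. A pooling operator is a maximum of linear functions with nonnegative coefficients. Read a coefficient vector as a distribution over the window, chosen by a player. If its total mass is less than one, using it shrinks the signal, so it cannot be used often without destroying the margin. Vectors of mass exactly one are free. By choosing among them, the player can send messages to the layers below over a noisy channel. Our main theorem says that the Shannon capacity of this channel is, up to constants, the exponential rate at which sample complexity grows with depth.

This rate cannot be read from the Lipschitz constant of a layer. For large $p$, $\ell_p$ pooling is uniformly close to max pooling and expands Euclidean distances almost as much, yet its rate is zero. Average pooling with a small admixture of max pooling is almost linear, yet its rate is positive.

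### Organization and our contributions

- Section 2 defines the networks and the channel of a pooling operator.
- Section 3 states the main theorem and its consequences for $\ell_p$ pooling and for the path complexity.
- Section 4 gives the upper bounds. We approximate a network by a hierarchy of coupled copies of itself, in which expansion is charged against lost signal instead of against depth.
- Section 5 gives the lower bounds. We realize a network as the value of a debate held over the channel, and protect the debate against noise at constant rate.
- Section 6 lists open questions. All proofs are in the appendices.

## 2 Setup and Background

Logarithms are natural unless a base is shown, $\phi(z)=\max(z,0)$, and $\mathbf 1$ is the all-ones vector.

A *pooling operator* with window size $K\ge2$ is a map $P:\mathbb R_+^K\to\mathbb R_+$ that is convex, positive homogeneous and nondecreasing in each coordinate, with $P(\mathbf 1)=1$.

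An *architecture* of depth $L\ge1$ consists of finite position sets $T_0,T_1',T_1,\dots,T_L',T_L$, filter taps $\tau_{\ell,s}:T'_\ell\to T_{\ell-1}\cup\{\varnothing\}$, and window maps $\omega_{\ell,1},\dots,\omega_{\ell,K}:T_\ell\to T'_\ell$. An input $x$ is a list of channels $h^0_i:T_0\to[-1,1]$. The network computes

$$
z^\ell_j(t)=b^\ell_j+\sum_{i,s}w^\ell_{j,i,s}\,h_i^{\ell-1}(\tau_{\ell,s}t),\qquad
h^\ell_j(t)=P\Big(\big(\phi(z^\ell_j(\omega_{\ell,k}t))\big)_{k=1}^K\Big),
$$

$$
f(x)=b+\sum_i\sum_{t\in T_L}w_{i,t}\,h^L_i(t).
$$

We set $h(\varnothing)=0$, which models zero padding. Windows may overlap, and a window that repeats one position gives a layer without pooling. The number $d$ bounds the number of input channels, the number of taps per layer, and $|T_L|$. The numbers of hidden channels and the size of the image are unrestricted.

Set $\mathscr V^0_i=1$ and $\mathscr V^\ell_j=|b^\ell_j|+\sum_{i,s}|w^\ell_{j,i,s}|\,\mathscr V_i^{\ell-1}$. The *path variation* is

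$$
\mathscr V(f)=|b|+\sum_{i,t}|w_{i,t}|\,\mathscr V^L_i .
$$

Without biases this is $\|\prod_\ell|W_\ell|\|_{1,1}$, where $|W_\ell|_{ji}=\sum_s|w^\ell_{j,i,s}|$. Pooling has no weights and contributes no factor. This is how we read the norm of the product of weights in [21]; Section 5.1 discusses the other convention in use. For a fixed architecture, $\mathcal F(V)$ denotes the networks of any widths with $\mathscr V(f)\le V$.

We study labels $y\in\{\pm1\}$. Let $\operatorname{err}(f)=\mathbb P(yf(x)\le0)$, and let $\widehat{\operatorname{err}}_\gamma(f)$ be the fraction of $n$ i.i.d. examples with $yf(x)\le\gamma$. Throughout, $B=V/\gamma\ge1$.

**Definition 2.1.** A number $Q$ is a *sample bound* for $\mathcal F(V)$ at margin $\gamma$ if, for every distribution, every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\operatorname{err}(f)\le\widehat{\operatorname{err}}_\gamma(f)+\sqrt{\frac Qn}+3\sqrt{\frac{\log(2/\delta)}{2n}}\qquad\text{for all }f\in\mathcal F(V).
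$$

The class *shatters* $x^1,\dots,x^N$ at margin $\gamma$ if for every $y\in\{\pm1\}^N$ some $f\in\mathcal F(V)$ has $y_if(x^i)\ge\gamma$ for all $i$.

Shattering is an obstruction for every learning algorithm. Take the uniform distribution on $N$ shattered points, with random labels. It is realizable at margin $\gamma$, yet any learner given at most $N/2$ examples has expected error at least $1/4$.

### 2.1 The channel of a pooling operator

By duality,

$$
P(u)=\max_{g\in\mathcal G}\langle g,u\rangle,\qquad 
\mathcal G=\{g\in\mathbb R^K_+:\langle g,u\rangle\le P(u)\text{ for all }u\ge0\}.
$$

The set $\mathcal G$ is compact, and $\|g\|_1\le1$ on it. The subdifferential of $P$ at $\mathbf 1$ is

$$
\mathcal D=\{g\in\mathcal G:\|g\|_1=1\},
$$

a nonempty compact set of probability vectors.

**Definition 2.2.** The *channel of $P$* takes an input $g\in\mathcal D$ and outputs a letter $k\in\{1,\dots,K\}$ with probability $g_k$. Its Shannon capacity, in minimax form [7], is

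$$
C(P)=\min_\pi\max_{g\in\mathcal D}\mathrm{KL}(g\,\|\,\pi),
$$

where $\pi$ ranges over probability vectors.

The capacity vanishes exactly when $\mathcal D$ is a single point, that is, when $P$ is differentiable at $\mathbf 1$.

| Pooling operator | $C(P)$ |
|---|---|
| Average | $0$ |
| $\ell_p$ mean $(K^{-1}\sum_k u_k^p)^{1/p}$, $p<\infty$ [19] | $0$ |
| Mixture $\mu\cdot\max+(1-\mu)\cdot\text{average}$ [13] | $\Theta_K(\mu^2)$ |
| Mean of the $r$ largest entries | $\log(K/r)$ |
| Max | $\log K$ |

The proofs use two relatives of $C(P)$:

$$
\Delta(P)=\max_{g,g'\in\mathcal D}\Big(1-\sum_k\sqrt{g_kg'_k}\Big),\qquad 
C_2(P)=\inf_{\pi>0}\max_{g\in\mathcal D}\log\sum_k\frac{g_k^2}{\pi_k}.
$$

**Lemma 2.3.** $\tfrac12\Delta(P)\le C(P)\le C_2(P)\le16K\Delta(P)$.

*Proof.* See B.1. ∎

## 3 Channel Capacity and Sample Complexity

**Theorem 3.1.** Let $P$ be any pooling operator with window size $K$.

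1. For every $\varepsilon>0$ there is $\alpha=\alpha(P,\varepsilon)$ such that, for every architecture and all $V\ge\gamma>0$,
$$
Q=(2B)^\alpha\exp\big((32K\,C(P)+\varepsilon)L\big)\log(2d+2)
$$
is a sample bound for $\mathcal F(V)$, and at most $Q$ points are shattered at margin $\gamma$.

2. If $C(P)>0$, then for all sufficiently large $L$ there is an architecture of depth $L$ with $d\le2^{15}$ for which, whenever $B\ge L$, the class $\mathcal F(V)$ shatters at least
$$
\exp\Big(\frac{C(P)\,L}{50000\,K}\Big)
$$
points at margin $\gamma$.

*Proof.* See A.3. ∎

Let $N_L$ be the largest number of points shattered by any architecture of depth $L$, with $d\ge2^{15}$ fixed. For $L\le B\le e^{o(L)}$, the theorem gives

$$
\log N_L=\Theta_K\big(C(P)\,L\big)+o(L).
$$

The proof places the growth rate between $\Delta(P)/3100$ and $C_2(P)$. The dependence on $K$ comes only from Lemma 2.3. We have not optimized the constants.

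For $\ell_p$ pooling the capacity is zero, and we can say considerably more. The first two parts below hold uniformly over window sizes.

**Theorem 3.2.** Let $P$ be $\ell_p$ pooling.

1. If $1\le p\le2$, then $256B^2(L+2)^2\log(2d+2)$ is a sample bound.
2. If $2<p<\infty$, then $(2L)^{c\,p\log(2B)}\log(2d+2)$ is a sample bound, for an absolute constant $c$.
3. Let $p\ge2$, let $D\ge1$ be an integer, and put $B=5(Kp)^{3D/p}$. Some architecture with $L\le D\log_2(2p)$ and $d\le2p$ shatters
$$
2^D=(B/5)^{p/(3\log_2(Kp))}
$$
points.

*Proof.* See A.4 and A.5. ∎

At a fixed normalized margin, the sample complexity is thus polynomial in depth for every finite $p$. The price of a large $p$ appears in the dependence on the margin, and part 3 shows that some such price is necessary.

Removing $\zeta$ from the bound of [21] would give a statement of the form

$$
\operatorname{err}(f)-\widehat{\operatorname{err}}_\gamma(f)\le\widetilde{\mathcal O}\Big(\frac{V\,L^{O(1)}}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\Big),\qquad f\in\mathcal F(V).\tag{1}
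$$

Here we allow $\widetilde{\mathcal O}$ to hide powers of the logarithms of $n$, of $B$ and of the total number of units.

**Corollary 3.3.** The bound (1) holds for $\ell_p$ pooling with $p\le2$. It fails for every pooling operator that is not differentiable at $\mathbf 1$, and for $\ell_p$ pooling with $p>6\log_2(Kp)$. In these cases it still fails after multiplying its right side by $\zeta^{o(1)}$.

*Proof.* See B.2. ∎

## 4 Level Approximation and Upper Bounds

For a positive probability vector $\pi$, write $\|g\|_*=(\sum_kg_k^2/\pi_k)^{1/2}$. Gaussian comparison loses the factor $\max_{g\in\mathcal G}\|g\|_*$ at each pooling layer. To pay only for the vectors in $\mathcal D$, we divide each $g$ into a part that expands little and a remainder that is paid for by the missing mass $1-\|g\|_1$.

**Definition 4.1.** Let $\lambda\ge1$, $0<\theta<1$ and $A\ge0$. The operator $P$ is *$(\lambda,\theta,A)$-splittable* if, for some $\pi$, every $g\in\mathcal G$ is a finite sum $g^{(0)}+g^{(1)}+\cdots$ of nonnegative vectors with

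$$
\|g^{(0)}\|_*\le\lambda,\qquad\|g^{(m)}\|_*\le A^m\quad(m\ge1),\qquad\sum_{m\ge0}\theta^{-m}\|g^{(m)}\|_1\le1 .
$$

**Theorem 4.2.** Let $P$ be $(\lambda,\theta,A)$-splittable. Let $M\ge\max(2,2A)$, and let $J\ge1$ be an integer with $\theta^J\le1/(4B)$. Then

$$
Q=64\,B^2M^{2J}\Big(\lambda+\frac{2A}M\Big)^{2L}(L+2)^2\log(2d+2)
$$

is a sample bound for $\mathcal F(V)$, and at most $Q$ points are shattered at margin $\gamma$.

*Proof.* See A.1. ∎

The proof runs $J$ copies of the network, called levels, with identical weights. When level $r$ pools, it applies $g^{(m)}$ to the activations of level $r-m$. The last condition of Definition 4.1 makes level $r$ accurate to within $\theta^r$ at every depth. The first two conditions make the joint layer map nearly $\lambda$-Lipschitz in a Euclidean norm that gives level $r$ the weight $M^{-r}$. The large factor $M^J$ is paid only once, at the output.

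### 4.1 Comparison to existing techniques

Peeling by Gaussian or Rademacher comparison goes back to Bartlett and Mendelson [3] and was developed in [2, 10, 11, 17]. Applied directly, it gives Theorem 3.2(1). It also gives Theorem 3.1(1) when $P(u)=\max_{g\in\mathcal D}\langle g,u\rangle$, as for max pooling. For $\ell_p$ pooling with $p>2$, however, it leaves a factor $K^{(1-2/p)L}$ in the sample complexity. Our contribution here is the approximating class to which the peeling is applied.

As in [1, 21], we first replace the network by a simpler approximant. Ours keeps all the weights and is accurate at every input. The hierarchy of accuracies is reminiscent of multilevel Picard schemes for nested expectations [4], although no sampling is involved.

## 5 Noisy Debates and Lower Bounds

**Theorem 5.1.** Suppose $\Delta=\Delta(P)>0$. Let $U\ge1$ be a power of two and let $L\ge57600\,U/\Delta$. There is an architecture of depth $L$ with $d=2^{15}$ for which $\mathcal F(240U)$ shatters $2^{55U}$ binary images at margin $1/4$.

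The architecture consists of one-dimensional strided convolutions and non-overlapping pooling windows. In the shattering networks, the incoming weights of every unit have $\ell_1$ norm one, and all hidden biases are $0$ or $1$.

*Proof.* See A.2. ∎

The path variation is logarithmic in the number of shattered points. The norm of the product of the weights, leaving out the biases, is exactly one.

To see the idea, read the network from the output to the input. An average over channels is a public coin toss. A pooling layer is one use of the channel of $P$ by a player. The map $h\mapsto1-h$ passes the turn to the opponent. The input image records the verdict of a referee on each possible transcript, and the network computes the value of the resulting game.

The two players dispute one entry of a long table of labels. The referee may inspect only one symbol derived from that table, and the choice of symbol may depend only on the coins. A folding step turns a dispute about a table into a dispute about a random table of half the size.

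Each step can fail, through channel noise or an unlucky coin. Making every step reliable would cost a number of layers per step that grows with $L$, and would give rate zero. We instead let the players undo steps, subject to a budget. The network must then keep the folded value for every possible set of surviving steps. These values form a new table with at most the square root of the original number of entries, and the debate continues on that table. The total length is a geometric series.

The folding step is that of the sum-check protocol [15]. Games against nature and refereed games were studied in [18] and [8]. Correcting errors by backtracking comes from interactive coding [20] and noisy search [9]. What is new is their realization by a pooling network, and the recursion that reconciles backtracking with a final query determined by the coins alone.

### 5.1 Comparison to existing generalization bounds

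Gonon et al. [11] prove width-free bounds for networks with max pooling. Their path norm sums over the $K$ inputs of each max pooling unit, so it can be $K^L$ times our $\mathscr V$. Theorem 3.1 shows that an exponential charge of this kind is necessary even with weight sharing, and determines the order of its exponent for every pooling operator.

Long and Sedghi [14] and Ledent et al. [12] exploit weight sharing through covering numbers. Their bounds involve parameter counts or matrix norms that can grow with the number of channels at fixed $\mathscr V$. They are consistent with Theorem 5.1, whose networks are very wide.

The closest lower bound we know is due to Vardi, Shamir and Srebro [22]. For one convolutional layer under Euclidean constraints, they show that pooling forces a factor logarithmic in the number of patches. Brutzkus and Globerson [6] prove an exponential VC dimension bound for max pooling networks without norm constraints. Neither result addresses growth with depth at bounded norm.

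## 6 Conclusions and Future Directions

The growth of width-free sample complexity with depth is determined by the first-order behavior of the pooling operator at one point. If the operator is differentiable there, the growth is subexponential. Otherwise its subgradients form a channel of positive capacity, and that capacity sets the exponential rate. Three questions remain open.

**The exact rate.** Our bounds match only up to constants depending on $K$. We do not know the exact rate, even for max pooling with $K=2$.

**Bounded path variation.** Theorem 5.1 spends one unit of path variation each time the turn changes. We do not know whether a positive rate persists when $V/\gamma$, with biases counted, stays bounded.

**Polynomial bounds for $\ell_p$ pooling.** Theorem 3.2 leaves a gap between $B^{\Omega(p/\log(Kp))}$ and $L^{O(p\log B)}$. It would be interesting to know whether $\operatorname{poly}(L)\,B^{O(p)}$ is a sample bound.

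## Appendix A. Proofs of main results

Write $\widehat{\mathscr R}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_ih(x^i)$, with independent uniform signs $\epsilon_i$. We use four standard facts [5, 23].

**(F1)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**(F2)** If $F_1,\dots,F_k$ are 1-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jF_j\le\max_j\mathbb EF_j+\sqrt{2\log k}$.

**(F3)** $\widehat{\mathscr R}(\mathcal H)$ is at most $\sqrt2$ times the same expression with standard Gaussians in place of the signs.

**(F4)** If $\rho:\mathbb R\to[0,1]$ is $\kappa$-Lipschitz, then with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$
\mathbb E\rho(yh(x))\le\frac1n\sum_i\rho(y_ih(x^i))+2\kappa\,\widehat{\mathscr R}(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}} .
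$$

### A.1 Proof of Theorem 4.2

**Normalization.** By induction $|h^\ell_j|\le\mathscr V^\ell_j$. Delete the channels with $\mathscr V_j^\ell=0$, and divide every other channel by $\mathscr V^\ell_j$. Since $\phi$ and $P$ are positive homogeneous, each $f\in\mathcal F(V)$ becomes $Vf_0$, where every unit of $f_0$, including the output, has $|b|+\sum|w|\le1$. All pre-activations and activations of $f_0$ lie in $[-1,1]$.

**The levels.** Fix one splitting of each $g\in\mathcal G$. Replace every scalar computed by $f_0$ with $J$ scalars, indexed by $r=1,\dots,J$. At the input, every level equals the input value. Affine maps and $\phi$ act on each level separately.

At a pooling window, let $u^{r}\in\mathbb R^K_+$ be the incoming activations of level $r$, and set $u^{r}=0$ for $r\le0$. The output of level $r$ is

$$
H^{r}=\sup_{g\in\mathcal G}\sum_{m\ge0}\langle g^{(m)},u^{r-m}\rangle .\tag{2}
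$$

All values remain in $[-1,1]$, because $\sum_m\|g^{(m)}\|_1\le1$. Let $f_0^J$ be the output of level $J$.

**Accuracy.** We claim that every value at level $r$ is within $\theta^r$ of the corresponding value in $f_0$. This holds at the input, and it is preserved by normalized affine maps and by $\phi$.

At a pooling window, let $u$ be the vector of true activations. Then $\|u^{r'}-u\|_\infty\le\theta^{r'}$ for every integer $r'\le J$. For $r'\le0$ this holds because $\|u\|_\infty\le1$. Since $P(u)=\sup_g\sum_m\langle g^{(m)},u\rangle$,

$$
|H^r-P(u)|\le\sup_g\sum_m\|g^{(m)}\|_1\theta^{r-m}\le\theta^r .
$$

The claim follows. In particular,

$$
\sup_x|f(x)-Vf_0^J(x)|\le V\theta^J\le\gamma/4.\tag{3}
$$

**Contraction.** Encode the $J$ levels $(v^1,\dots,v^J)$ of a scalar as $\hat v=(M^{-r}v^r)_{r=1}^J$. As $M\ge2$, all encoded values have Euclidean norm at most one. Put $\Lambda=\lambda+2A/M$.

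Consider two arrays $u,\tilde u$ entering (2), and let

$$
\delta_r=M^{-r}\Big(\sum_k\pi_k(u^r_k-\tilde u^r_k)^2\Big)^{1/2},
$$

so that $\delta_r=0$ for $r\le0$. By Cauchy–Schwarz,

$$
M^{-r}|H^r-\tilde H^r|\le\lambda\delta_r+\sum_{m\ge1}(A/M)^m\delta_{r-m}.
$$

Take Euclidean norms over $r=1,\dots,J$, and use $\sum_{m\ge1}(A/M)^m\le2A/M$. Since $\phi$ is 1-Lipschitz, we obtain

$$
\|\hat H-\hat{\tilde H}\|_2^2\le\Lambda^2\sum_k\pi_k\|\hat z_k-\hat{\tilde z}_k\|_2^2,\tag{4}
$$

where $\hat z_k,\hat{\tilde z}_k$ are the encoded pre-activations in the window.

**Peeling.** For a class $\mathcal H$ of $\mathbb R^J$-valued functions of pairs $(x,t)$, define

$$
\Gamma(\mathcal H)=\sup\ \mathbb E\sup_{H\in\mathcal H}\sum_ia_i\langle\xi_i,H(x^i,t_i)\rangle .
$$

The $\xi_i$ are independent standard Gaussian vectors. The outer supremum is over finite lists of pairs, with repetitions allowed, and weights with $\sum_ia_i^2\le1$.

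Let $\mathcal Z_\ell$ and $\mathcal H_\ell$ be the classes of encoded pre-activation channels and pooled channels at layer $\ell$, over all normalized networks. Put $\beta=\sqrt{2\log(2d+2)}$. Each inner supremum above is a 1-Lipschitz function of $(\xi_i)$, because encoded values have norm at most one. So (F2) gives $\Gamma(\mathcal H_0)\le\beta$.

Each member of $\mathcal Z_\ell$ lies in the convex hull of a union of at most $2d+2$ classes: the classes $\pm\mathcal H_{\ell-1}$ composed with a tap, and the two encoded constants $\pm1$. Each of these has $\Gamma$ at most $\Gamma(\mathcal H_{\ell-1})$, since a tap only changes or deletes pairs in the list. Convex hulls do not change $\Gamma$, so (F2) gives

$$
\Gamma(\mathcal Z_\ell)\le\Gamma(\mathcal H_{\ell-1})+\beta .
$$

Next, apply (F1) and (4) to the list of pairs $(x^i,\omega_{\ell,k}t_i)$ with weights $a_i\sqrt{\pi_k}$. The squares of these weights again sum to at most one, so

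$$
\Gamma(\mathcal H_\ell)\le\Lambda\,\Gamma(\mathcal Z_\ell).
$$

The output layer adds one more $\beta$. Since $\Lambda\ge1$, the class of encoded outputs has $\Gamma\le\Lambda^L(L+2)\beta$.

Take $a_i=n^{-1/2}$ and keep only coordinate $J$, which cannot increase the expected supremum, by Jensen's inequality. By (F3), the class $\mathcal A=\{Vf_0^J\}$ satisfies

$$
\widehat{\mathscr R}(\mathcal A)\le2VM^J\Lambda^L(L+2)\sqrt{\frac{\log(2d+2)}n}=\frac\gamma4\sqrt{\frac Qn}.\tag{5}
$$

**Conclusion.** Let $\rho$ equal $1$ on $(-\infty,\gamma/4]$, equal $0$ on $[3\gamma/4,\infty)$, and be linear in between. By (3),

$$
\mathbb 1\{yf\le0\}\le\rho(yVf_0^J)\le\mathbb 1\{yf\le\gamma\}.
$$

Then (F4) with $\kappa=2/\gamma$, together with (5), shows that $Q$ is a sample bound.

If $\mathcal F(V)$ shatters $N$ points at margin $\gamma$, then $\mathcal A$ shatters them at margin $3\gamma/4$. Hence $\widehat{\mathscr R}(\mathcal A)\ge3\gamma/4$ on these points, and (5) gives $N\le Q/9$. ∎

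### A.2 Proof of Theorem 5.1

Let $\mathbb F$ be the field with $q=2^{15}$ elements. Fix a labeling $y:\{0,1\}^{55U}\to\{0,1\}\subset\mathbb F$ and an index $a_0\in\{0,1\}^{55U}$. We describe a game of perfect information between an *asserter*, who claims $y(a_0)=1$, and a *challenger*, who denies it. The player who is right is called *honest*.

**Step 1: moves and symbols.** In a move, the player whose turn it is picks $g\in\mathcal G$. Letter $k$ is appended to the transcript with probability $g_k$. With the remaining probability $1-\|g\|_1$, that player loses at once.

The honest player will always use vectors in $\mathcal D$, and so never loses in this way. In the analysis we let the opponent choose its letters freely and without forfeit, which can only help it.

Fix $g^0,g^1\in\mathcal D$ attaining $\Delta$, and let $m=\lceil14/\Delta\rceil\le15/\Delta$. To send a bit $b$, a player uses $g^b$ in $m$ consecutive moves. The referee decodes by maximum likelihood. Writing $p_b$ for the law of the $m$ letters, the error probability is at most

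$$
\sum_w\min(p_0(w),p_1(w))\le\sum_w\sqrt{p_0(w)p_1(w)}=(1-\Delta)^m\le e^{-14}.
$$

A *symbol* consists of 16 bits. An honest symbol is therefore misread with probability at most $16e^{-14}<2^{-15}$.

A *round* consists of a symbol from the asserter, then a symbol from the challenger, then a public coin $e$ uniform in $\mathbb F$. Through fixed surjections, the referee reads the first symbol as an element of $\mathbb F\cup\{\mathsf{back}\}$ and the second as an element of $\{\mathsf{go},\mathsf{back}\}$.

**Step 2: folding.** For a table $Y:\{0,1\}^D\to\mathbb F$ and $e\in\mathbb F$, define the folded table

$$
Y_e(w)=Y(0w)+e\,Y(1w),\qquad w\in\{0,1\}^{D-1}.
$$

Suppose the current claim is $Y(bw)=v$, with $b\in\{0,1\}$. The asserter supplies a value $v'$ for the sibling entry $Y((1-b)w)$. Set $\alpha_b=v$ and $\alpha_{1-b}=v'$. After the coin $e$, the *folded claim* is

$$
Y_e(w)=\alpha_0+e\,\alpha_1 .
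$$

If $(\alpha_0,\alpha_1)=(Y(0w),Y(1w))$, the folded claim is true for every $e$. Otherwise it is true for at most one $e$, since a nonzero affine function has at most one root. In particular, a false claim becomes true with probability at most $1/q$.

**Step 3: one phase.** A phase with integer parameter $u\ge1$ starts from a table $Y$ on $\{0,1\}^{55u}$ and a claim about one of its entries. Append $5u$ address bits on which $Y$ does not depend, and set them to zero in the claimed address. This makes up to $60u$ folds well defined.

The phase has $60u$ rounds. The referee keeps a stack of claims, initially empty. The current claim is the top of the stack, or the starting claim if the stack is empty. In each round:

- If either symbol is read as $\mathsf{back}$, the top entry is removed, if there is one.
- Otherwise the current claim is folded, using the asserter's symbol and the coin of this round, and the result is pushed.

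A player whose symbol is read as $\mathsf{back}$ more than $u$ times in one phase loses the game. The first such violation is decisive, and later moves are played but ignored.

If there is no violation, at most $2u$ rounds contain a $\mathsf{back}$, so the final height is at least $56u$. Let $S$ be the set of rounds in which the lowest $55u$ entries of the final stack were pushed.

For *every* $55u$-element subset $S'$ of the rounds, let $Y'(S')$ be the result of folding $Y$ with the coins of $S'$, in increasing order of rounds. This is a single field element, because only the appended address bits remain. The claim at height $55u$ is a claim about $Y'(S)$. The phase outputs the table $Y'$ and this claim.

The table $Y'$ depends only on $Y$ and the coins. Its number of entries is

$$
\binom{60u}{5u}\le(12\exp(1))^{5u}\le2^{27u}.\tag{6}
$$

Call a claim *good* if it is true and the asserter is honest, or if it is false and the challenger is honest.

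**Lemma A.1.** Suppose the starting claim is good. The honest player has a strategy such that, against any opponent, the following holds with probability at least $1-5^{-u}$. The honest player commits no violation, and either the opponent commits one or the output claim is good.

*Proof.* The honest player sends $\mathsf{back}$ whenever the stack contains a claim that is not good. Otherwise an honest asserter sends the true sibling value, and an honest challenger sends $\mathsf{go}$.

Call a round *faulty* if the honest symbol is misread, or if a claim that is not good is pushed onto a stack containing only good claims. By Steps 1 and 2, given the past, a round is faulty with probability at most $2^{-15}+1/q=2^{-14}$.

Let $F$ be the number of faulty rounds, and let $s=\lfloor u/2\rfloor+1$. A union bound over sets of $s$ rounds gives

$$
\mathbb P(F>u/2)\le\binom{60u}{s}2^{-14s}\le\big(120\exp(1)\,2^{-14}\big)^{s}\le25^{-u/2}=5^{-u}.
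$$

Suppose now that $F\le u/2$. Let $\nu$ be the number of stack entries at or above the lowest one that is not good, with $\nu=0$ if all are good. Initially $\nu=0$.

- A faulty round increases $\nu$ by at most one.
- A non-faulty round starting with $\nu=0$ leaves $\nu=0$.
- A non-faulty round starting with $\nu>0$ decreases $\nu$ by one.

Hence $\nu\le F$ throughout, and there are at most $F$ rounds of the third kind. The honest symbol is read as $\mathsf{back}$ only in rounds of the first or third kind, so at most $2F\le u$ times. The honest player thus commits no violation.

If the opponent commits none either, the final height is at least $56u$, while $\nu\le u/2$. The claim at height $55u$ is therefore good. ∎

**Step 4: the whole game.** Start with the table $y$ and the claim $y(a_0)=1$, which is good by definition. Play phases with $u=U,U/2,\dots,1$. For $u\ge2$, (6) lets us embed the addresses of the output table in $\{0,1\}^{55u/2}$ by a fixed injection. Unused addresses are filled with zeros, and the next phase starts from this table.

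After the phase with $u=1$, embed the table in $\{0,1\}^{27}$ in the same way. Play 27 further rounds in which the claim is always folded. In these rounds the challenger is ignored, and $\mathsf{back}$ from the asserter is read as $0$. An honest asserter sends true sibling values. A good claim stays good throughout these rounds, except with probability at most $27\cdot2^{-15}$.

The table is now a single element $Y^*(y,\mathbf e)\in\mathbb F$, which depends only on $y$ and the coin sequence $\mathbf e$. If there has been no violation, the asserter wins exactly when the final claimed value equals $Y^*(y,\mathbf e)$. The honest player loses with probability at most

$$
\sum_{i\ge0}5^{-2^i}+27\cdot2^{-15}<\tfrac14 .\tag{7}
$$

All addresses, claimed values and violations are determined by $a_0$ and the transcript. The verdict therefore depends on $y$ only through $Y^*(y,\mathbf e)$.

The number of rounds is $R=60(2U-1)+27\le120U-1$. The number of moves is $32mR\le57600\,U/\Delta\le L$. Add ignored moves of the asserter at the end, so that there are exactly $L$ moves.

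**Step 5: the network.** Move $j$ corresponds to layer $\ell=L+1-j$. Let $E_j=\mathbb F$ if a coin follows move $j$, and let $E_j$ be a singleton otherwise. Let $T_\ell$ be the set of transcripts, including coins, of the first $j-1$ moves. Then

$$
T'_\ell=T_\ell\times\{1,\dots,K\},\qquad T_{\ell-1}=T'_\ell\times E_j .
$$

The windows are $\omega_{\ell,k}(t)=(t,k)$, and the taps are $\tau_{\ell,e}(t,k)=(t,k,e)$. In lexicographic order, these are non-overlapping windows and a strided convolution.

The input channels are indexed by $v\in\mathbb F$. Channel $v$ of the image $x^{a_0}$ equals $1$ at a complete transcript if the asserter wins on that transcript when $Y^*=v$, and equals $0$ otherwise. This image does not depend on $y$.

The channels of layer $\ell$ are indexed by the coin histories $\mathbf e$ of the first $j-1$ moves. For a complete history, $h^0_{\mathbf e}$ denotes the input channel $Y^*(y,\mathbf e)$. Put

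$$
\bar h(t,k)=\frac1{|E_j|}\sum_{e\in E_j}h^{\ell-1}_{\mathbf ee}(t,k,e).
$$

Set $z^\ell_{\mathbf e}=\bar h$ if moves $j$ and $j+1$ belong to the same player, and $z^\ell_{\mathbf e}=1-\bar h$ otherwise. By convention, move $L+1$ belongs to the asserter. These weights do not depend on $a_0$.

All pre-activations lie in $[0,1]$, so $\phi$ acts as the identity, and

$$
h^\ell_{\mathbf e}(t)=\max_{g\in\mathcal G}\sum_kg_k\,z^\ell_{\mathbf e}(t,k).
$$

This is the backward induction for the game. Whenever the transcript $t$ has coin history $\mathbf e$, the number $h^\ell_{\mathbf e}(t)$ is the winning probability of the player to move, under optimal play.

The single value $h^L$ is thus the asserter's winning probability. By (7), the network $f_y=h^L-\frac12$ satisfies $f_y(x^{a_0})\ge\frac14$ if $y(a_0)=1$, and $f_y(x^{a_0})\le-\frac14$ otherwise.

Every unit has incoming weights of $\ell_1$ norm one. A bias of $1$ occurs in exactly $2R$ layers, one for each change of turn. Hence $\mathscr V(f_y)=2R+\frac32\le240U$. ∎

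### A.3 Proof of Theorem 3.1

**Part 1.** Let $\lambda=\exp(C_2(P)/2+\varepsilon/8)$. Choose $\pi>0$ with $\|g\|_*<\lambda$ on $\mathcal D$. The set $\{g\in\mathcal G:\|g\|_*\ge\lambda\}$ is compact and disjoint from $\mathcal D$. So there is $\theta\in(0,1)$ with $\|g\|_1\le\theta$ on this set.

For $g$ in this set, put $g^{(1)}=g$. For every other $g$, put $g^{(0)}=g$. All remaining parts are zero. This shows that $P$ is $(\lambda,\theta,A)$-splittable with $A=\max_{\mathcal G}\|g\|_*$.

Choose $M\ge\max(2,2A)$ so large that $\lambda+2A/M\le\exp(C_2(P)/2+\varepsilon/4)$. Let $J=\lceil\log(4B)/\log(1/\theta)\rceil$. The numbers $M$ and $\theta$ depend only on $P$ and $\varepsilon$, and $2B\ge2$. Hence, for some $\alpha(P,\varepsilon)$,

$$
64B^2M^{2J}(L+2)^2\le(2B)^\alpha e^{\varepsilon L/2}.
$$

Theorem 4.2 gives the bound $(2B)^\alpha e^{(C_2(P)+\varepsilon)L}\log(2d+2)$. By Lemma 2.3, $C_2(P)\le32K\,C(P)$.

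**Part 2.** By Lemma 2.3, $\Delta\ge C(P)/(16K)>0$. For $L\ge57600/\Delta$, let $U$ be the largest power of two not exceeding $\Delta L/57600$. Theorem 5.1 shatters $N=2^{55U}$ points with $V/\gamma=960U\le L$. Rescaling the output layer gives the same for all $V,\gamma$ with $V/\gamma\ge L$. Finally,

$$
\log N\ge\frac{55\log2}{115200}\,\Delta L\ge\frac{\Delta L}{3100}\ge\frac{C(P)\,L}{50000\,K}.\qquad∎
$$

### A.4 Proof of Theorem 3.2, parts 1 and 2

Take $\pi$ uniform, write $g=z/K$, and let $\mathsf E$ denote the average over the window. Then $\|g\|_1=\mathsf Ez$ and $\|g\|_*^2=\mathsf Ez^2$. The vector $g$ lies in $\mathcal G$ exactly when $z\ge0$ has normalized $\ell_{p^*}$ norm at most one, where $p^*$ is the conjugate exponent.

**Part 1.** Here $p^*\ge2$, so $\|g\|_*\le1$ on $\mathcal G$. Take $g^{(0)}=g$, and apply Theorem 4.2 with $\lambda=1$, $A=0$, $M=2$, $J=1$ and $\theta=1/(4B)$.

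**Part 2.** Put $s=1/(p-1)$, $\kappa=s/224$ and $\theta=8^{-\kappa}$. We show that $P$ is $(1,\theta,8)$-splittable.

Let $z\ge0$ satisfy $\mathsf Ez^{1+s}\le1$. Define

$$
y_0=z\,\mathbb 1\{z\le8\},\qquad y_m=z\,\mathbb 1\{8^m<z\le8^{m+1}\}\quad(m\ge1),\qquad\chi=\mathsf E\big[(z-1)^2\,\mathbb 1\{z\le8\}\big],
$$

and split $z$ as

$$
z^{(0)}=\frac{y_0}{1+\chi},\qquad z^{(1)}=y_1+\frac{\chi\,y_0}{1+\chi},\qquad z^{(m)}=y_m\quad(m\ge2).
$$

*The norm conditions.* We have $z^2=(z-1)^2+(2z-1)$, and $2z-1>0$ when $z>8$. Therefore $\mathsf Ey_0^2\le\chi+\mathsf E(2z-1)\le1+\chi$, which gives $\mathsf E(z^{(0)})^2\le1$. For $m\ge1$, we have $z^{(m)}\le8^{m+1}$ and $\mathsf Ez^{(m)}\le1$. Hence $\mathsf E(z^{(m)})^2\le8^{m+1}\le8^{2m}$.

*The mass condition.* Let

$$
\psi(t)=\frac{t(t^s-1)}s-t+1\ \ge\ t\log t-t+1\ \ge\ 0 .
$$

The constraint on $z$ gives

$$
\mathsf E\psi(z)\le(1/s+1)(1-\mathsf Ez)=p\,(1-\mathsf Ez).
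$$

For $t\le8$, Taylor's theorem applied to $t\log t-t+1$ gives $(t-1)^2\le16\psi(t)$.

For $t>8$, we have $(t^s-1)/s\ge\log8>2$, so $t(t^s-1)/s\le2\psi(t)$. By convexity of $r\mapsto t^r$, we also have $t^\kappa-1\le(\kappa/s)(t^s-1)$. Together these give $t(t^\kappa-1)\le2\kappa\psi(t)$.

Finally, $\theta^{-1}-1\le7\kappa$, and $\theta^{-m}\le z^\kappa$ on the support of $y_m$ for $m\ge1$. It follows that

$$
\begin{aligned}
\sum_m(\theta^{-m}-1)\,\mathsf Ez^{(m)}
&\le7\kappa\chi+\mathsf E\big[z(z^\kappa-1)\,\mathbb 1\{z>8\}\big]\\
&\le112\,\kappa\,\mathsf E\psi(z)\le\frac{sp}2(1-\mathsf Ez)\le1-\mathsf Ez .
\end{aligned}
$$

Adding $\mathsf Ez$ to both sides gives the mass condition.

Now $\log(1/\theta)\ge1/(108p)$. Apply Theorem 4.2 with $M=16L$ and $J=\lceil108\,p\log(4B)\rceil$. Since $(1+1/L)^{2L}\le e^2$,

$$
Q\le64e^2B^2(16L)^{2J}(L+2)^2\log(2d+2),
$$

which has the stated form. ∎

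### A.5 Proof of Theorem 3.2, part 3

Let $q$ be the power of two in $[p,2p)$, let $\mathbb F$ be the field with $q$ elements, and let $m=\lceil\log_Kq\rceil$. Then $m\le\log_2(2p)$ and $q\le K^m<Kq$.

With identity convolutions between them, $m$ consecutive $\ell_p$ pooling layers compute the $\ell_p$ mean over the $K^m$ words of length $m$. Identify $q$ of these words with $\mathbb F$, and call the others invalid.

Fix a labeling $y:\{0,1\}^D\to\{0,1\}$ and an index $a_0$. Start from the claim $y(a_0)=1$, and fold it $D$ times as in Step 2 of A.2. Each round consists of a word, read as the sibling value, followed by a coin.

As in Step 5 of A.2, positions are transcripts and hidden channels are coin histories. Input channel $v$ of $x^{a_0}$ is the indicator that all words are valid and the final claimed value is $v$. A complete coin history is connected to the input channel given by the fully folded value of $y$.

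Put $\rho=(1-1/q)K^{-m/p}$. We construct the network so that, with $j$ rounds remaining,

$$
h_{\mathbf e}(t)=\rho^{\,j}\cdot\mathbb 1\{t\text{ is valid and its current claim is true}\}\tag{8}
$$

whenever $t$ has coin history $\mathbf e$. This holds for $j=0$. Given (8) for $j$, use the pre-activation

$$
z_{\mathbf e}(t,w)=\frac1q\sum_{e\in\mathbb F}h_{\mathbf ee}(t,w,e)-\frac{\rho^{\,j}}q .
$$

Suppose that $t$ is valid, its claim is true, and $w$ is the true sibling value. Then all $q$ terms are nonzero, and $\phi(z)=(1-1/q)\rho^{\,j}$. In every other case at most one term is nonzero, so $\phi(z)=0$. Pooling over $w$ multiplies the single nonzero entry, if there is one, by $K^{-m/p}$. This gives (8) for $j+1$.

The network $h^L-\rho^D/2$ has depth $Dm$ and realizes $y$ at margin $\rho^D/2$. Its path variation is at most

$$
1+\frac1q\sum_{j\ge0}\rho^{\,j}+\frac12\le\frac52 .
$$

Since $Kp\ge4$,

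$$
\log\frac1\rho\le\frac2q+\frac{\log(Kq)}p\le\frac{2+\log(2Kp)}p\le\frac{3\log(Kp)}p .
$$

The ratio of path variation to margin is therefore at most $5\rho^{-D}\le5(Kp)^{3D/p}$. ∎

## Appendix B. Additional results mentioned in the main text

### B.1 Proof of Lemma 2.3

The set $\{\sqrt g:g\in\mathcal D\}$ has Euclidean diameter $\sqrt{2\Delta}$. For any $\pi$, some $g\in\mathcal D$ therefore has $\|\sqrt g-\sqrt\pi\|_2^2\ge\Delta/2$. By Jensen's inequality,

$$
\|\sqrt g-\sqrt\pi\|_2^2\le-2\log\sum_k\sqrt{g_k\pi_k}\le\mathrm{KL}(g\|\pi)\le\log\sum_k\frac{g_k^2}{\pi_k}.
$$

This proves the first two inequalities.

For the third, let $m_k=\max_{g\in\mathcal D}g_k$, $Z=\sum_km_k$ and $\pi=m/Z$. Coordinates with $m_k=0$ may be omitted, because mixing $\pi$ with a vanishing multiple of the uniform distribution recovers the same bound in the infimum defining $C_2$.

Fix $g\in\mathcal D$. For each $k$, we have $(\sqrt{m_k}-\sqrt{g_k})^2\le2\Delta$. Hence

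$$
\frac{(m_k-g_k)^2}{m_k}\le8\Delta,\qquad m_k\le2g_k+4\Delta,\qquad Z\le2+4K\Delta .
$$

Expanding the square gives

$$
\sum_k\frac{g_k^2}{\pi_k}=Z(2-Z)+Z\sum_k\frac{(m_k-g_k)^2}{m_k}\le1+8K\Delta\,(2+4K\Delta)\le e^{16K\Delta}.\qquad∎
$$

### B.2 Proof of Corollary 3.3

The positive statement is Theorem 3.2(1).

For the negative statements, fix $P$. Use either Theorem 5.1 with $L=\lceil57600\,U/\Delta\rceil$, or Theorem 3.2(3). In both cases we obtain shattered sets of size $N\to\infty$ with

$$
L=O(\log N),\qquad B=O(N^{1/2-c})
$$

for some $c>0$. The networks have $e^{O(L)}=N^{O(1)}$ units in total. The path complexity is at most the square root of the largest width [21], so $\zeta\le N^{O(1)}$.

Take the uniform distribution on the shattered set, with all labels $+1$, and let $n=N/2$. For every sample, some network in the class is at least $\gamma$ on the sampled points and at most $-\gamma$ on the others. This network has $\widehat{\operatorname{err}}_\gamma=0$ and $\operatorname{err}\ge1/2$. For fixed $\delta$, the right side of (1) tends to zero, even after multiplication by $\zeta^{o(1)}$. ∎
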